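# On the Undecidability of Leadership in the Modified DeGroot-Friedkin Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the relative interaction matrix is doubly stochastic and irreducible, the original and the Modified DeGroot-Friedkin models drive all $n\ge3$ self-confidence levels to $1/n$ from any non-autocratic state. The original model also preserves the ranking of the individuals. We study how far the convergence theorem for the modified model can be strengthened to describe this ranking. If the eigenvalues of the matrix are real and none equals $-2/(n-2)$, the ranking eventually has period at most two. If that eigenvalue is allowed, the ranking can carry out any computation. For every $r\ge2$, we construct one fixed directed network on which every computable succession of leaders among $r$ designated individuals arises from a suitable rational initial state. For $r=2$, whether a designated individual's level ever exceeds a rational threshold, given a positive rational initial state, is decidable if and only if the threshold differs from $1/n$. The constructed initial states lie in a proper subspace, and their trajectories approach democracy doubly exponentially fast.

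## I. Introduction

A group that discusses many issues forms opinions about its own members as well as about the issues. In the classical models of DeGroot [1], Friedkin and Johnsen [2], and Hegselmann and Krause [3], the weight that an individual gives herself is not tied to her past influence. The DeGroot-Friedkin model [4] adds this feedback by setting her self-confidence on each issue equal to her social power on the preceding one.

Xu, Liu, and Başar [5] introduced the Modified DeGroot-Friedkin model, in which self-confidence is updated locally after a single discussion. For doubly stochastic interactions, they proved that it converges to the same democratic state as the original model. Xia et al. [6] obtained an exponential rate, also for time-varying doubly stochastic matrices. Jia, Friedkin, and Bullo [7] proved exponential convergence on all strongly connected networks other than stars, and showed that the limiting levels are ordered as the eigenvector centralities.

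In the doubly stochastic case all centralities are equal, so these results do not say who is the most confident individual at any issue. In the original model, whoever is ahead initially stays ahead forever. It is natural to ask whether the theorem of [5] can be improved to include some description of the eventual ranking.

We show that such an improvement holds under a spectral condition, and that no algorithmic description exists in general. If the spectrum is real and avoids $-2/(n-2)$, every ranking is eventually periodic with period at most two (Theorem 2). Our main result (Theorem 3) gives a fixed directed network on which $r$ designated individuals take the lead in any prescribed computable order, for a suitable rational initial state. The network can be chosen to have real spectrum, or to be a regular graph with equal weights. It follows that the time at which the leader changes has no computable bound (Corollary 1). The result concerns exact comparisons along specially chosen trajectories. It makes no claim about generic initial states.

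Computation has been found in related systems. Chazelle's influence systems [8] can simulate Turing machines by using a graph that changes with the state. Threshold questions for linear Markov chains are equivalent to the Positivity problem for linear recurrences [9], [10]. From [10] we borrow the device of adding a small matrix to an averaging matrix. The closest undecidability result is that of Moosbrugger [11], who proved that Positivity is undecidable for general polynomial maps by storing counters in exponents. There the map can be chosen freely. Here it is prescribed up to the choice of a network, it is quadratic, and it sends every non-autocratic state to the same limit. Our preparatory lemmas use the encodings of Minsky [12] and Conway [13], counters in exponents, and error correction in the spirit of [14]. The main new step is the realization of an arbitrary homogeneous quadratic map, up to rapidly vanishing errors, in the direction from which a trajectory approaches democracy.

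Section II recalls the two models. Section III proves eventual periodicity, and Section IV gives the construction. Section V presents two small examples, and Section VI concludes.

**Notation.** We write $[n]=\{1,\dots,n\}$. A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$th unit vector. The square $x^2$ of a vector and inequalities between vectors are entrywise. The maximum norm is $\|\cdot\|$ and the sum norm is $\|\cdot\|_1$. The simplex is $\Delta=\{x\in\mathbb R^n: x\ge0,\ \mathbf 1'x=1\}$, and its vertices are the autocratic states.

## II. The Original and Modified DeGroot-Friedkin Models

We call an $n\times n$ relative interaction matrix $C$ *admissible* if $n\ge3$ and $C$ is doubly stochastic and irreducible with zero diagonal. Let $x(s)\in\Delta$ be the self-confidence vector at issue $s$, and let
$$W(x)=\operatorname{diag}(x)+(I-\operatorname{diag}(x))C .$$
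The *ranking* at issue $s$ is the list of signs of the differences $x_i(s)-x_j(s)$. Individual $i$ is the *leader* if $x_i(s)>x_j(s)$ for all $j\neq i$.

In the original model, $x(s+1)$ is the normalized left eigenvector of $W(x(s))$ for the eigenvalue $1$. For admissible $C$ and non-autocratic $x(s)$, its $i$th entry is proportional to $1/(1-x_i(s))$. Hence the ranking never changes.

The modified model is $x(s+1)=W(x(s))'x(s)$, that is,
$$x(s+1)=x(s)^2+C'\big(x(s)-x(s)^2\big).\tag{1}$$

**Theorem 1** [5, Lemma 5 and Theorem 3]. *Suppose that $C$ is admissible and $x(0)\in\Delta\setminus\{e_1,\dots,e_n\}$. Then, under (1), $\max_i x_i(s)$ is nonincreasing and $x(s)\to\frac1n\mathbf 1$.*

We will work in coordinates centered at the democratic state.

**Lemma 1.** *Suppose that $C$ is admissible. Let $\kappa=1-\frac2n$, $J=\frac2nI+\kappa C'$, and $x=\frac1n\mathbf 1+\kappa u$. Then (1) is equivalent to*
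$$u(s+1)=Ju(s)+(I-J)u(s)^2 .\tag{2}$$

*Proof.* We have $x-x^2=\frac{n-1}{n^2}\mathbf 1+\kappa^2(u-u^2)$. Substitute this into $x(s+1)-x(s)=(C'-I)(x(s)-x(s)^2)$, and use $(C'-I)\mathbf 1=0$ and $\kappa(C'-I)=J-I$. ∎

The matrix $J$ is singular exactly when $C$ has the eigenvalue $-2/(n-2)$, which we call *critical*.

## III. Rankings for the Case of Real Noncritical Spectrum

The following theorem covers, in particular, every symmetric admissible matrix without the critical eigenvalue.

**Theorem 2 (Eventual periodicity).** *Suppose that $C$ is admissible, that all its eigenvalues are real, and that none equals $-2/(n-2)$. Then, for every $x(0)\in\Delta$, the rankings under (1) at issues $s$ and $s+2$ coincide for all sufficiently large $s$.*

We use the Poincaré–Dulac theorem for maps [15, Ch. 5] in the following form. Let a holomorphic map fix the origin, with eigenvalues $1>\mu_1\ge\mu_2\ge\dots>0$ there. Then, in suitable local holomorphic coordinates, it has the form
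$$\xi_j\mapsto\mu_j\xi_j+g_j(\xi_1,\dots,\xi_{j-1}),\tag{3}$$
where $g_j$ is a polynomial whose monomials $\xi^\alpha$ all satisfy $\mu^\alpha=\mu_j$.

*Proof.* Autocratic states are fixed, so by Theorem 1 we may assume $u(s)\to0$. On the hyperplane $\mathbf 1'u=0$, the eigenvalues of $J$ lie in $(-1,1)\setminus\{0\}$. Thus (3) applies to the second iterate of (2) on the complexified hyperplane.

Let $\xi(t)$ be the coordinates of $u(s_0+2t)$, where $s_0$ is large. By induction on $j$, the sequence $\mu_j^{-t}\xi_j(t)$ has polynomial first differences, so it is a polynomial in $t$.

Fix two individuals $i,l$, and expand $\varphi=u_i-u_l$ as a power series in $\xi$. For each $\nu>0$, only finitely many monomials have $\mu^\alpha\ge\nu$. Those with $\mu^\alpha=\nu$ contribute $\nu^tq_\nu(t)$ to $\varphi(\xi(t))$, where $q_\nu$ is a polynomial. If every $q_\nu$ is zero, then $\varphi(\xi(t))=0$ for large $t$, by absolute convergence.

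Otherwise, let $\nu$ be the largest value with $q_\nu\neq0$. Choose $\bar\mu\in(\mu_1,1)$ and an integer $d$ with $\bar\mu^d<\nu$. The terms of degree at least $d$ contribute $O(\bar\mu^{dt})$, and every monomial with $\mu^\alpha\ge\nu$ has degree less than $d$. Hence
$$\varphi(\xi(t))=\nu^t\big(q_\nu(t)+o(1)\big).$$
Dividing by $\nu^tt^{\deg q_\nu}$ gives a real sequence with a nonzero limit.

In both cases the sign of $\varphi(\xi(t))$ is eventually constant. Apply this to every pair of individuals and both parities of $s_0$. ∎

## IV. Rankings for the Case of a Critical Eigenvalue

A *schedule* over $[r]$ is a nonempty finite or infinite sequence in $[r]$ whose adjacent terms differ. It is *computable* if some program prints it term by term. For a finite schedule, the program may run forever after printing the last term. If a trajectory has a leader at every issue, its *succession* is the schedule obtained from the sequence of leaders by merging consecutive repetitions.

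When $C$ and $x(0)$ are rational, the succession is computable, because (1) can be iterated exactly. The next theorem shows that there is no other restriction.

**Theorem 3 (Universality).** *For every $r\ge2$, there exist $n>r$ and an admissible rational $n\times n$ matrix $C$ with the following property. From any program that prints a schedule $\omega$ over $[r]$, one can compute a rational $x(0)\in\Delta$ with $x(0)>0$ such that, under (1):*

*(i) at every issue, one of the individuals $1,\dots,r$ is the leader and has a level above $1/n$, while the other $r-1$ have levels below $1/n$;*

*(ii) the succession is $\omega$;*

*(iii) $\|x(s)-\frac1n\mathbf 1\|\le(2n)^{-2^{s/2}}$ for all $s\ge0$.*

*Moreover, $C$ can be chosen of either of two types: (a) every row and column has $n/2-1$ nonzero entries, all equal; or (b) all eigenvalues are real.*

**Corollary 1 (Undecidability).** *Fix a matrix given by Theorem 3 for $r=2$, and take as input a rational $x(0)\in\Delta$ with $x(0)>0$. Then the following statements hold.*

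*(i) It is undecidable whether individual 1 is ever the leader. It is also undecidable whether some individual is the leader at all sufficiently late issues.*

*(ii) For a fixed rational $\theta$, whether $x_1(s)>\theta$ for some $s$ is decidable if and only if $\theta\neq1/n$.*

*(iii) Among inputs for which the leader changes exactly once, the time of the change is not bounded by any computable function of the input length.*

To prove Theorem 3, we first obtain a quadratic map that produces schedules and tolerates small errors. We then build a network that iterates this map.

### A. A quadratic map that produces schedules

A *transfer machine* has a finite set $\mathcal K$ of states and two counters $c_1,c_2\in\{0,1,2,\dots\}$. Each state $k$ has a label in $[r]$, a *source* $\sigma(k)\in\{1,2\}$, an integer $b(k)\ge0$, and two successors $k^+,k^0$ with $\sigma(k^+)=\sigma(k)\ne\sigma(k^0)$. In state $k$, it makes one of two transitions.

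- *Transition $(k,+)$.* If the source counter is positive, subtract $1$ from it, add $b(k)$ to the other counter, and go to $k^+$.
- *Transition $(k,0)$, called a switch.* If the source counter is zero, go to $k^0$.

A run splits into *rounds*, each ending with a switch. The source alternates from round to round, and its content strictly decreases within a round.

**Lemma 2.** *For every $r$, there is a transfer machine with the following property. From a program printing a schedule $\omega$ over $[r]$, one can compute an initial configuration whose sequence of labels, after merging repetitions, is $\omega$.*

*Proof.* Register programs, whose instructions increment a register or test it and decrement it if positive, are universal [12]. Hence there is one register program that interprets a program stored in its registers, visits a designated instruction $\mathrm{print}_a$ whenever that program prints $a$, and loops forever if that program stops. Take $r$ copies, label copy $a$ by $a$, and let every $\mathrm{print}_a$ pass control to the next instruction in copy $a$. Start in the copy given by the first term of $\omega$.

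Encode the register contents $R_i$ as $N=\prod_ip_i^{R_i}$ with distinct primes $p_i$, and let $q=\prod_ip_i$. An instruction $\iota$ replaces $N$ by an integer $\alpha N$ and moves to an instruction $\hat\iota$. Here $\alpha\in\{p_i,1,1/p_i\}$ and $\hat\iota$ depend only on $\iota$ and $v=N\bmod q$.

Take the states $k=(\iota,v,j,\sigma)$ with $0\le v<q$, $0\le j<q^2$, and $\sigma\in\{1,2\}$. Give $k$ the label of $\iota$ and the source $\sigma$, and set
$$b(k)=\lfloor\alpha(j+1)\rfloor-\lfloor\alpha j\rfloor,$$
$$k^+=(\iota,\ v,\ (j+1)\bmod q^2,\ \sigma),\qquad k^0=(\hat\iota,\ \lfloor\alpha j\rfloor\bmod q,\ 0,\ 3-\sigma).$$
Consider a round that starts in $(\iota,N\bmod q,0,\sigma)$ with $N$ in the source and $0$ in the other counter. Since $\alpha q^2$ is an integer multiple of $q$, the increments telescope to $\alpha N$, and the next round starts in $(\hat\iota,\alpha N\bmod q,0,3-\sigma)$. Thus each round executes one instruction. ∎

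Fix this machine. For a given run, let $k(m)$ and $c_i(m)$ denote the state and the counters after $m$ steps.

**Lemma 3.** *There is a polynomial map $P$ of $\mathbb R^{\mathcal K}\times\mathbb R^2$, with rational coefficients, that has the following property. From an initial configuration one can compute a rational point $\bar p$ and a rational $\delta\in(0,1)$ such that every finite or infinite sequence $p(m)=(w(m),y(m))$ with*
$$p(0)=\bar p,\qquad\|p(m+1)-P(p(m))\|_1\le\delta^{m+1}$$
*satisfies $\|p(m)\|\le2$ and $\|w(m)-e_{k(m)}\|_1\le1/100$.*

*Proof.* Let $\beta=1/16$, $b=\max_kb(k)$, and $\gamma=10^{-3}\beta^{b+1}$. The polynomial $h(t)=3t^2-2t^3$ satisfies $h(1-t)=1-h(t)$, and $|h(t)|\le\frac78|t|$ for $|t|\le\frac14$. Hence some iterate $H$ of $h$ satisfies
$$|H(t)-\chi|\le\gamma|t-\chi|\quad\text{for }\chi\in\{0,1\},\ |t-\chi|\le\tfrac14 .$$

For each transition $\tau$, define a gate $g_\tau$ and multipliers $\mu_{\tau,1},\mu_{\tau,2}$ as follows.

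| $\tau$ | $g_\tau$ | $\mu_{\tau,i}$ for $i=\sigma(k)$ | $\mu_{\tau,i}$ for $i\ne\sigma(k)$ |
|---|---|---|---|
| $(k,+)$ | $H\big(w_k(1-y_{\sigma(k)})\big)$ | $1/\beta$ | $\beta^{b(k)}$ |
| $(k,0)$ | $H\big(w_ky_{\sigma(k)}\big)$ | $2-y_i$ | $1$ |

Let $P$ be the map
$$w_l\mapsto\sum_{\tau\text{ leading to }l}g_\tau,\qquad y_i\mapsto y_i\sum_\tau g_\tau\mu_{\tau,i}.$$
Take $\bar p=(e_{k(0)},\beta^{c_1(0)},\beta^{c_2(0)})$ and $\delta=\gamma\beta^{b+c_1(0)+c_2(0)}$. A counter grows by at most $b$ per step, so
$$\delta^{m+1}\le\gamma^{m+1}\beta^{c_i(m+1)},\qquad i=1,2.\tag{4}$$

Write $E(m)=\|w(m)-e_{k(m)}\|_1$ and $y_i(m)=\beta^{c_i(m)}\rho_i(m)$. We prove by induction that
$$E(m)\le10\gamma,\qquad|\rho_i(m)-1|\le\tfrac1{10}.\tag{5}$$
These bounds imply the lemma, and they hold at $m=0$. Suppose that they hold up to time $m$.

*State error.* Let $\sigma=\sigma(k(m))$ and $c=c_\sigma(m)$. Let $\chi=1$ if $c=0$, and $\chi=0$ otherwise. By (5), $|y_\sigma-\chi|\le\min\{\frac1{10},2\beta^c\}$.

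In the arguments of $H$, first replace $w$ by $e_{k(m)}$. This changes them by at most $2E(m)$ in total. Then replace $y_\sigma$ by $\chi$, which changes two of them by $|y_\sigma-\chi|$ each. The result is the indicator vector of the true transition, and no argument has moved by more than $\frac14$. Therefore the sum-norm distance $G(m)$ from $(g_\tau)$ to this indicator satisfies
$$G(m)\le\gamma\big(2E(m)+4\beta^c\big),\qquad E(m+1)\le G(m)+\gamma^{m+1}.\tag{6}$$
In particular, $E(m+1)\le10\gamma$.

*Accumulated error.* Consider an interval of steps that ends at $m$ and lies within three consecutive rounds. Let $S$ be the sum of $G(j)+\gamma^{j+1}$ over it. The source contents within a round are distinct, so the terms $\beta^c$ sum to at most $3/(1-\beta)\le4$. By (5) and (6), the terms $E(j)$ sum to at most $10\gamma+S$. Hence
$$S\le2\gamma(10\gamma+S)+16\gamma+2\gamma,$$
which gives $S\le20\gamma$.

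*Counter error.* All multipliers have absolute value at most $1/\beta$. By (4) and (5),
$$|\rho_i(m+1)-\hat\rho|\le2\beta^{-b-1}\big(G(m)+\gamma^{m+1}\big).$$
Here $\hat\rho=\rho_i(m)$, unless step $m$ is a switch with source $i$. In that case $\hat\rho=1-(1-\rho_i(m))^2$, which is within $1/100$ of $1$.

Sum these estimates from the most recent switch with source $i$, or from step $0$ if there is none. These steps lie within three consecutive rounds, so
$$|\rho_i(m+1)-1|\le\tfrac1{100}+40\gamma\beta^{-b-1}<\tfrac1{10}.$$
This proves (5). ∎

**Lemma 4.** *There are a homogeneous quadratic map $Q$ of some $\mathbb R^D$ and linear forms $\lambda_1,\dots,\lambda_r$, all with rational coefficients, and integers $L,R\ge2$, with the following properties. A distinguished coordinate satisfies $Q_0(z)=z_0^2$. From an initial configuration one can compute a rational $\bar z$ with $\bar z_0=1$ and a rational $\delta_1\in(0,1)$ such that every finite or infinite sequence with*
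$$z(0)=\bar z,\qquad z_0(t)=1,\qquad\|z(t+1)-Q(z(t))\|\le\delta_1^{t+1}\tag{7}$$
*satisfies $\|z(t)\|\le R$. Moreover, $\lambda_a(z(t))$ is within $1/50$ of $1$ if $a$ is the label of $k(\lceil t/L\rceil)$, and within $1/50$ of $-1$ otherwise.*

*Proof.* Write $P=P_L\circ\dots\circ P_1$, where each of $P_1,\dots,P_{L-1}$ lists all monomials of degree at most two in its inputs, and $P_L$ is linear. Let $z=(z_0,z^{(1)},\dots,z^{(L)})$, with $z^{(j)}$ in the domain of $P_j$. Let $Q$ be the homogeneous quadratic map that, for $z_0=1$, equals
$$\big(1,\ P_L(z^{(L)}),\ P_1(z^{(1)}),\ \dots,\ P_{L-1}(z^{(L-1)})\big).$$
Take $\bar z^{(1)}=\bar p$ and $\bar z^{(j+1)}=P_j(\bar z^{(j)})$ for $j<L$. Extend a sequence satisfying (7) by $z(t)=\bar z$ for $t<0$. At negative times, the relations $z^{(j+1)}(t+1)=P_j(z^{(j)}(t))$ with $j<L$ then hold exactly.

Polynomials are bounded and Lipschitz on bounded sets. Hence there are integers $R,K_1\ge2$, depending only on the $P_j$, such that $t>-L$ and $\|z^{(1)}(t)\|\le2$ imply
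$$\|z^{(j+1)}(t+j)\|\le R\quad(0\le j<L),$$
$$\|z^{(1)}(t+L)-P(z^{(1)}(t))\|_1\le K_1\delta_1^{\max(t,0)+1},$$
as far as the sequence is defined.

Take $\delta_1=\delta/K_1$. For $-L<i\le0$, let $p(m)=z^{(1)}(i+mL)$. Since $\max(i+mL,0)\ge m$, induction on $m$ shows that this sequence satisfies the hypothesis of Lemma 3, and hence its conclusion. This bounds all blocks of $z(t)$ by $R$. The last assertion follows with
$$\lambda_a(z)=2\sum_{k\text{ with label }a}w_k-z_0,\qquad\text{where }z^{(1)}=(w,y).\qquad∎$$

### B. Construction of the network

Given a partition of $[n]$ into classes, let $\mathcal S$ be the space of vectors that are constant on each class, and let $\mathcal S_0=\{u\in\mathcal S:\mathbf 1'u=0\}$. We append one coordinate to $z$, and write $\zeta=(z,z_*)$ and $\hat Q(\zeta)=(Q(z),0)$. The extra coordinate allows an individual to form a class by herself, although the diagonal entries of $J$ must equal $2/n$.

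**Lemma 5.** *There exist $n$, a partition of $[n]$, rational matrices $U,V,Y$, a number $\Gamma\ge20$, and admissible rational matrices $C$ of each of the types (a) and (b), such that:*

*(i) $Ju=\frac1n\mathbf 1\mathbf 1'u+UVu$ for all $u\in\mathcal S$;*

*(ii) the columns of $U$ and $Y$ lie in $\mathcal S_0$, and $V\mathbf 1=0$, $VU=0$, $VY=I$;*

*(iii) $V(U\zeta)^2=\hat Q(\zeta)$ for all $\zeta\in\mathbb R^{D+1}$;*

*(iv) if $\|z\|\le R$ and $|z_*|\le1$, then*
$$|(U\zeta)_a-\Gamma\lambda_a(z)|\le\tfrac{\Gamma}{10}\quad(a\le r),\qquad|(U\zeta)_i|\le\tfrac\Gamma2\max_a|\lambda_a(z)|+\tfrac\Gamma{10}\quad(i>r).$$

*Proof.* By polarization, write
$$Q(z)=\sum_{j=1}^{j_0}q_jf_j(z)^2$$
with rational vectors $q_j$ and rational linear forms $f_j$. By adding terms with $f_j=0$, we may assume that the $q_j$ span $\mathbb R^D$. Choose an integer $\Lambda\ge20$ such that $|f_j(z)|\le\Lambda/20$ whenever $\|z\|\le R$.

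*Step 1: The classes.* Each class $B$ has a linear form $\ell_B$, a vector $v_B$, and an integer $h_B$. The integer $M$ will be chosen in Step 2.

| Classes | Sizes | $\ell_B$ | $v_B$ | $h_B$ |
|---|---|---|---|---|
| three for each $j\in[j_0]$ | $2M,\ 2M,\ 2M$ | $f_j,\ 0,\ -f_j$ | $\frac12q_j,\ -q_j,\ \frac12q_j$ | $0$ |
| four for each $a\in[r]$ | $1,\ 2M-1,\ 2M-1,\ 2M+1$ | $\Lambda\lambda_a,\ \frac12\Lambda\lambda_a,\ 0,\ -\frac12\Lambda\lambda_a$ | $0$ | $1,\ -3,\ 3,\ -1$ |
| one class $B_0$ | $6M(j_0+r)$ | $0$ | $0$ | $0$ |

The singleton associated with $a$ is individual $a$. We have $n=12M(j_0+r)$ and $|B_0|=n/2$. Let $g_{B_0}=-1$, and let $g_B=1$ for all other classes. The table gives
$$\sum_Bv_B=0,\qquad\sum_Bh_B=0,\qquad\sum_B|B|\ell_B=0,\qquad\sum_B|B|g_B=0.\tag{8}$$

Choose a rational $\eta\in(0,1]$, independently of $M$, such that $12(j_0+r)\eta|\ell_A(v_B)|\le1$ for all classes $A,B$. With $u_B$ denoting the average of $u$ over $B$, define
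$$(U\zeta)_i=\eta^{-1}\ell_A(z)+g_Az_*\quad(i\in A),\qquad Vu=\Big(\eta^2\sum_Bv_Bu_B,\ \ \frac1n\sum_Bh_Bu_B\Big).$$
By (8), the columns of $U$ lie in $\mathcal S_0$, and $V\mathbf 1=0$.

On each triple and each quadruple of classes, the values of $U\zeta$ form an arithmetic progression. The map $V$ takes second differences on the triples and third differences on the quadruples, so $VU=0$. Third differences also annihilate the squares of an arithmetic progression, while
$$\tfrac12(z_*+f_j/\eta)^2-z_*^2+\tfrac12(z_*-f_j/\eta)^2=f_j^2/\eta^2 .$$
This proves (iii).

The map $V$ sends $\mathcal S$ onto $\mathbb R^{D+1}$. Since $V\mathbf 1=0$, it also sends $\mathcal S_0$ onto $\mathbb R^{D+1}$. This provides $Y$ and proves (ii). Statement (iv) follows from the table with $\Gamma=\Lambda/\eta$.

*Step 2: A matrix of type (a).* Define
$$m_{AB}=\frac{|B|+g_Ah_B}{2}+\frac{n\eta}{2}\ell_A(v_B).$$
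Choose $M\ge3$ so that all the numbers $M\eta\ell_A(v_B)$ are integers. Since $|B|$ and $h_B$ have the same parity, every $m_{AB}$ is an integer. If $B$ is not a singleton, the choices of $\eta$ and $M$ give $1\le m_{AB}\le|B|$. If $B$ is a singleton, then $m_{AB}=1$ for $A\neq B_0$ and $m_{B_0B}=0$. By (8),
$$\sum_Bm_{AB}=\frac n2,\qquad\sum_A|A|\,m_{AB}=\frac n2|B|.\tag{9}$$

We now build a zero-one matrix $Z$ with unit diagonal in which every row of class $A$ has $m_{AB}$ ones in the columns of $B$. Fix $B$ and order it cyclically. On $B\times B$, use a circulant with unit diagonal and $m_{BB}$ ones per row. Go through the remaining rows one at a time, placing the required ones in the next columns of $B$ in cyclic order. By (9), these rows receive $|B|(n/2-m_{BB})$ ones in total, so each column of $B$ ends with exactly $n/2$ ones. Each row of $Z$ also has $n/2$ ones.

Let $C=(Z'-I)/(n/2-1)$. This matrix is doubly stochastic with zero diagonal, and $J=\frac2nZ$. For $u\in\mathcal S$ and $i\in A$ we have $(Ju)_i=\frac2n\sum_Bm_{AB}u_B$, which is (i).

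A reducible doubly stochastic matrix is block diagonal after relabeling. So if $C$ were reducible, $Z$ would consist of two all-ones blocks of size $n/2$. Column 1 has its ones exactly outside $B_0$, so one block would be $B_0$. This contradicts $m_{AB_0}=n/4>0$ for $A\ne B_0$. Hence $C$ is admissible.

*Step 3: A matrix of type (b).* Average $C$ over all relabelings of the individuals that preserve each class. The result is admissible and rational, and its matrix $J$ acts on $\mathcal S$ as before. By symmetry, every zero-sum vector supported in one class is an eigenvector of this $J$ with a real eigenvalue. These vectors and $\mathcal S$ together span $\mathbb R^n$. Finally, $J\mathbf 1=\mathbf 1$, and $J^2=UVUV=0$ on $\mathcal S_0$. Hence the spectrum is real. ∎

### C. Trajectories of the network

Since $J^2=0$ on $\mathcal S_0$, the linear part of (2) dies out in two issues and the quadratic part takes over. The network then runs two copies of $Q$, one on the even issues and one on the odd issues. We stagger their amplitudes so that each copy disturbs the other only slightly.

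**Lemma 6.** *Let $\bar z,\delta_1$ be as in Lemma 4, and let $\bar\zeta=(\bar z,0)$. One can compute a rational $\varepsilon>0$ such that, for either matrix of Lemma 5, the solution of (2) with*
$$u(0)=\varepsilon^2U\bar\zeta+\varepsilon^3Y\bar\zeta$$
*satisfies $\|u(s)\|\le(2n)^{-2^{s/2}}$ and has the form*
$$u(s)=\alpha(s)\big(U\zeta(s)+d(s)\big),\qquad\alpha(s)>0,\quad\|d(s)\|\le1.\tag{10}$$
*Here the last coordinate of $\zeta(s)$ has absolute value at most $1$, and the $z$-parts of both $(\zeta(2t))_{t\ge0}$ and $(\zeta(2t+1))_{t\ge0}$ satisfy (7).*

*Proof.* The space $\mathcal S$ is closed under squaring and under $J$, and (2) preserves the sum of the entries. Hence $u(s)\in\mathcal S_0$ for all $s$. By Lemma 5, $VJ=0$ on $\mathcal S$, so $Vu(s+1)=Vu(s)^2$. Since $J=UV$ on $\mathcal S_0$, we obtain the exact identity
$$u(s+2)=UVu(s)^2+(I-J)u(s+1)^2.\tag{11}$$

By Lemma 5(iii) and $Q_0(z)=z_0^2$, there is an integer $K\ge10$, independent of $\bar z$, with the following property. If $\|\zeta\|\le R$, $z_0=1$, and $\|d\|\le1/K$, then $\xi=V(U\zeta+d)^2$ satisfies
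$$\tfrac12\le\xi_0\le2,\qquad\|\xi/\xi_0-\hat Q(\zeta)\|\le K\|d\|,\tag{12}$$
and
$$\|(I-J)(U\zeta+d)^2\|\le K/8,\qquad\|U\zeta+d\|\le K,\qquad\|Y\zeta\|\le K.\tag{13}$$
Set
$$\vartheta=\min\{\delta_1,\tfrac1{2n}\},\qquad\varepsilon=\vartheta/K^2,\qquad\psi_t=\vartheta^{2^t}/K .$$
Then $\psi_0=K\varepsilon$, $\psi_{t+1}=K\psi_t^2$, and $\psi_t\le1/K$.

We construct (10) by induction on $t$. For $s=2t,2t+1$, we maintain $\|\zeta(s)\|\le R$ with distinguished coordinate equal to $1$, together with
$$\max\Big\{\|d(2t)\|,\ \|d(2t+1)\|,\ \frac{\alpha(2t+1)}{\alpha(2t)},\ \frac{\alpha(2t)^2}{\alpha(2t+1)}\Big\}\le\psi_t.\tag{14}$$

For $t=0$, note that $u(1)=\varepsilon^3U\bar\zeta+(I-J)u(0)^2$. Take $\alpha(0)=\varepsilon^2$, $\alpha(1)=\varepsilon^3$, and $\zeta(0)=\zeta(1)=\bar\zeta$. Then $d(0)=\varepsilon Y\bar\zeta$ and $d(1)=\varepsilon(I-J)(U\bar\zeta+d(0))^2$, so (13) gives (14).

For the inductive step, let $s\in\{2t,2t+1\}$ and $\xi=V(U\zeta(s)+d(s))^2$. By (11), the representation (10) continues with
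$$\alpha(s+2)=\xi_0\,\alpha(s)^2,\qquad\zeta(s+2)=\frac{\xi}{\xi_0},\qquad d(s+2)=\frac{(I-J)u(s+1)^2}{\alpha(s+2)}.$$
By (12),
$$\|\zeta(s+2)-\hat Q(\zeta(s))\|\le\vartheta^{2^t}\le\delta_1^{t+1}.$$
Thus both subsequences continue to satisfy (7), and their last coordinates have absolute value at most $1$. Lemma 4 gives $\|\zeta(s+2)\|\le R$.

Since $\frac12\le\xi_0\le2$, (14) yields
$$\frac{\alpha(2t+1)^2}{\alpha(2t+2)}\le2\psi_t^2,\qquad\frac{\alpha(2t+3)}{\alpha(2t+2)}\le4\psi_t^2,\qquad\frac{\alpha(2t+2)^2}{\alpha(2t+3)}\le8\psi_t^2 .$$
The first inequality and (13) give $\|d(2t+2)\|\le\psi_{t+1}$. The third inequality and (13) then give $\|d(2t+3)\|\le\psi_{t+1}$. Hence (14) holds for $t+1$.

Finally, multiplying the last two quantities in (14) shows that $\alpha(2t)\le\psi_t^2$, and $\alpha(2t+1)\le\alpha(2t)$. For $t=\lfloor s/2\rfloor$, we conclude that
$$\|u(s)\|\le K\psi_t^2\le\vartheta^{2^{t+1}}\le(2n)^{-2^{s/2}}.\qquad∎$$

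We can now prove the main results.

*Proof of Theorem 3.* The machine of Lemma 2, and hence the matrices of Lemma 5, depend only on $r$. Given a program for $\omega$, Lemmas 2, 4, and 6 compute a rational $u(0)\in\mathcal S_0$. Let $x(0)=\frac1n\mathbf 1+\kappa u(0)$. The bound in Lemma 6 shows that $x(0)>0$ and proves (iii).

Fix $s$, and let $a$ be the label of $k(m)$, where $m=\lceil\lfloor s/2\rfloor/L\rceil$. Combine (10), Lemma 4, Lemma 5(iv), and $\Gamma\ge20$. In the vector $u(s)/(\Gamma\alpha(s))$:

- entry $a$ is at least $0.98-0.1-0.05=0.83$;
- every other entry in $[r]$ is at most $-0.83$;
- every entry outside $[r]$ is at most $0.51+0.1+0.05=0.66$.

This proves (i), with leader $a$. As $s$ increases, $m$ is nondecreasing and takes every nonnegative integer value. Hence (ii) follows from Lemma 2. ∎

*Proof of Corollary 1.* Given a Turing machine, consider the program that prints $2$, simulates the machine, and prints $1$ if it halts. On the resulting trajectory, individual 1 is ever the leader, or equivalently ever exceeds $1/n$, if and only if the machine halts. In that case the leader changes exactly once, so a computable bound on the time of the change would decide halting. This proves (iii), the first part of (i), and the case $\theta=1/n$ of (ii). For the second part of (i), let the program print $1,2,1,2,\dots$ after the machine halts.

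If $\theta<1/n$, the answer in (ii) is always yes, by Theorem 1. If $\theta>1/n$, iterate (1) exactly until either $x_1(s)>\theta$ or $\max_ix_i(s)\le\theta$. By Theorem 1, one of these occurs, and in the second case no later level exceeds $\theta$. ∎

**Remark.** The initial states in Theorem 3 assign equal levels within each class, so they lie in a subset of $\Delta$ of measure zero. The method needs a restriction of this kind. Indeed, $\operatorname{tr}J=2$ for every admissible $C$, so $J$ is never nilpotent on the whole hyperplane $\mathbf 1'u=0$. By continuity, the leaders at any finite number of issues persist under sufficiently small changes of $C$ and $x(0)$. ∎

## V. Examples

The network of Theorem 3 is very large. Two small networks already show that neither spectral hypothesis of Theorem 2 can be dropped.

*A directed ring of three individuals.* The critical value $-2$ is not an eigenvalue, but the spectrum is not real. On the plane $\mathbf 1'u=0$, the matrix $J$ has eigenvalues $e^{\pm i\pi/6}/\sqrt3$, so
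$$u(s+6)=-\tfrac1{27}u(s)+O(\|u(s)\|^2).$$
For small $u(0)\neq0$, an individual with the largest level at issue $s$ is therefore below $1/3$ at issue $s+6$. The ranking never acquires period one or two.

*An undirected ring of six individuals.* Give each neighbor the weight $\frac12$. Then $C$ is symmetric and has the critical eigenvalue $-\frac12$. The matrix $J$ averages three consecutive entries. If $u_j=2\rho\cos(\phi+2\pi j/3)$, then $Ju=0$ and $Ju^2=2\rho^2\mathbf 1$, so (2) reduces exactly to
$$(\rho,\phi)\mapsto(\rho^2,-2\phi).$$
Opposite individuals remain tied. The six strict orders of the three pairs correspond to the six arcs between consecutive multiples of $\pi/3$.

Suppose that the ranking eventually has period $p$. Then $\phi(s)$ and $\phi(s+p)$ remain within $\pi/3$ of each other on the circle. The map doubles such distances, so the two angles coincide, and $\phi(0)/\pi$ is rational.

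Now take
$$x(0)=\tfrac1{60}(13,9,8,13,9,8)' .$$
Here $\cos(2\phi(0)+4\pi/3)=13/14$. Twice the cosine of a rational multiple of $\pi$ is an algebraic integer, and $13/7$ is not. Hence the ranking along this trajectory is not eventually periodic with any period. Under the original model, the same initial state keeps its ranking forever.

## VI. Conclusions

For admissible matrices, the original and the Modified DeGroot-Friedkin models have the same limit, but their rankings behave very differently. The ranking is constant in the original model. In the modified model, it eventually has period at most two when the spectrum is real and avoids $-2/(n-2)$. When that eigenvalue is allowed, one fixed directed network with real spectrum realizes every computable succession of $r$ designated leaders from suitable rational initial states. The convergence theorem of [5] decides whether a level ever exceeds any rational threshold other than $1/n$, and no algorithm covers the remaining threshold.

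We have not tried to minimize the number of individuals. We also leave open whether leadership is undecidable for symmetric matrices, and whether Theorem 3 extends to the version of the model in [5] with $T>1$ discussions per issue.
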